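# Learning-Augmented Online Sorting and TSP with Extra Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online sorting*, $n$ numbers arrive one at a time and are placed irrevocably in an array, and the cost is the sum of the differences between neighbors. Bercea *et al.* [ESA 2026] showed that with predictions and exactly $n$ cells, robustness $r\ge\sqrt n$ permits consistency $\Theta(n/r)$ and no better. We ask how many extra cells it takes to remove this conflict.

We show that the threshold is at $2n$ cells. For every fixed $\gamma>0$, an $r$-robust algorithm with $(2-\gamma)n$ cells has consistency $\Omega(\log(n/r))$, so constant consistency forces robustness $\Omega(n)$. With $2n$ cells and known optimal cost, a randomized algorithm is $O(1)$-consistent and $O(\log^5 n)$-robust.

We also show that with $n+s$ cells and robustness $O(r)$, the best consistency is $(n/s)\log^2(2+s/r)$, up to a factor $O((\log\log n)^3)$. This holds when the optimal cost is known, $(n/s)\log^3 n\le r\le s$, and $s$ is at most a small constant times $n/\log\log n$. Our lower bounds hold for randomized algorithms on the line, and our algorithms work in every metric space.

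**Keywords and phrases** Online sorting, online traveling salesman problem, learned predictions, resource augmentation

## 1 Introduction

In the *online traveling salesman problem* (online TSP), points $x_1,\dots,x_n$ of a metric space arrive one at a time. Each must be assigned, at once and permanently, to an empty cell of an array with $n+s$ cells. The *cost* of an array is the sum of the distances between consecutive elements, ignoring empty cells. We write $c_{\rm opt}$ for the cost of the best ordering. *Online sorting* is the case of the real line.

For $s=0$, the optimal competitive ratio of both problems is $\Theta(\sqrt n)$ [2, 3, 7]. Two ways around this bound have been studied separately.

The first is extra space. With $s=\varepsilon n$, the ratio drops to $O(\log^2 n/\varepsilon)$ if $c_{\rm opt}$ is known, and to $O(\log^3 n/\varepsilon)$ otherwise [1, 4, 5].

The second is predictions. In the model of Bercea *et al.* [6], each $x_t$ comes with a predicted *rank* $\hat i_t$, and these ranks form a permutation of $[n]$. Let $\hat c$ be the cost of the predicted ordering. An algorithm is *$\alpha$-consistent* if its expected cost is always at most $\alpha\hat c$, and *$r$-robust* if it is always at most $r\,c_{\rm opt}$. For $s=0$ and $r\ge\sqrt n$, they proved that the best consistency is $\Theta(n/r)$. Thus robustness is not free, as it is for many other online problems.

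This conflict is a competition for cells. Given $3n$ cells, an algorithm can follow the predictions in $n$ of them and keep the others for a prediction-free algorithm. It is then $O(1)$-consistent with polylogarithmic robustness. Since $\varepsilon n$ extra cells already remove the polynomial lower bound without predictions, one might expect them to suffice here too. We therefore ask: *how many cells does an algorithm need in order to be both consistent and robust?*

### 1.1 Our Results

Our first result is that the array must essentially be doubled. In both of our lower bounds, all inputs have $c_{\rm opt}=1$, so knowing $c_{\rm opt}$ does not help. Moreover, consistency is invoked only on inputs whose predicted ranks are exactly correct.

▶ **Theorem 1.** *Fix $\gamma\in(0,1)$. Every $r$-robust algorithm for online sorting with predictions (randomization allowed) that uses at most $(2-\gamma)n$ cells has consistency $\Omega(\log(n/r))$.*

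With $1.99n$ cells, an $O(1)$-consistent algorithm therefore has robustness $\Omega(n)$, which even an arbitrary placement achieves. At $2n$ cells the situation changes.

▶ **Theorem 2.** *There is a randomized $O(1)$-consistent and $O(\log^5 n)$-robust algorithm for online TSP with predictions that uses $2n-\Omega(n/\log^2 n)$ cells (when $c_{\rm opt}$ is known).*

Next, we consider the full tradeoff when there are fewer extra cells.

▶ **Theorem 3.** *There is a constant $c_0>0$ such that the following holds for $0\le s\le c_0n/\log\log n$. Every $r$-robust algorithm for online sorting with predictions and $n+s$ cells (randomization allowed) has consistency*
$$\Omega\left(\frac{n}{s+r}\cdot\frac{L^2}{\log^3(2L)}\right),\qquad\text{where } L=\log(2+s/r).$$

▶ **Theorem 4.** *Let $(n/s)\log^3 n\le r\le s\le n$ and $L=\log(2+s/r)$. There is a deterministic $O((n/s)L^2)$-consistent and $O(r)$-robust algorithm for online TSP with predictions and $n+s$ cells (when $c_{\rm opt}$ is known).*

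Where both theorems apply, they differ by a factor $O((\log\log n)^3)$. For $s\le r$, Theorem 3 gives $\Omega(n/r)$, so the extra cells do not improve the tradeoff of [6].

At the other extreme, let $s=\varepsilon n$ with $n^{-\delta/2}\le\varepsilon\le c_0/\log\log n$, for a fixed $\delta>0$. Then even robustness $n^{1-\delta}$ forces consistency $\Omega(\log^2 n/(\varepsilon(\log\log n)^3))$. In this range, perfect predictions improve on the prediction-free bound $O(\log^2 n/\varepsilon)$ by at most a factor $O((\log\log n)^3)$.

For constant $\varepsilon\in(0,1)$ our bounds are not tight: the consistency lies between $\Omega(\log(n/r))$ and $O(\log^2(2+n/r))$ in the range of Theorem 4.

**Our Techniques.** As in [2, 3, 6], the adversary can end the input with copies of a far point. A robust algorithm must therefore keep all but $s$ of its empty cells in $O(r)$ contiguous gaps.

For Theorem 1, we divide the input into logarithmically many grids of increasing spacing, and present a small random subset of them first. To handle a grid cheaply, the algorithm must have set cells aside for it. We show that the cells set aside for different grids are almost disjoint. Together they amount to almost $n$ empty cells in many small gaps.

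For Theorem 3, the input is the sequence of leaves visited by a random walk on a tree. Over a long period each leaf receives about the same number of visits, so the ranks can be fixed in advance. Over a short period the visits are sparse and unpredictable. A robust algorithm must then fill most blocks of the array soon after it first uses them. A concave potential shows that this incurs a separate cost at each level of the tree.

Our algorithms follow the predictions while keeping the used part of the array compact, so that the extra cells remain available if the predictions fail.

### 1.2 Related Work

Online sorting was introduced by Aamand *et al.* [2], and online TSP by Abrahamsen *et al.* [3]. Extra space was studied in [1, 2, 4, 5, 9]. For linear space, Aamand *et al.* [2] proved a deterministic lower bound of $\Omega(\log n/\log\log n)$. Section 2 borrows their idea of increasingly coarse grids that leave reserved space unused. Their adversary chooses multiplicities adaptively, whereas ours must announce correct ranks.

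The framework of consistency and robustness comes from [8, 11]. Olson [10] removed the need to know $c_{\rm opt}$ from the algorithms of [6], still with exactly $n$ cells. We know of no earlier work that combines predictions with extra space.

Our algorithms take their two phases and their groups of consecutive ranks from [6]. The allocation rule in Lemma 13 is that of Azar, Panigrahi and Vardi [5], with intervals of predicted ranks in place of metric balls.

**Organization.** We prove Theorem 1 in Section 2, Theorem 3 in Section 3, and Theorems 2 and 4 in Section 4. Section 5 lists open questions. Logarithms are to base 2, $n$ is sufficiently large, and the adversary is oblivious.

## 2 Lower Bound for Fewer than $2n$ Cells

Throughout Sections 2 and 3, fix an $\alpha$-consistent, $r$-robust algorithm with $n+s$ cells. Note that $\alpha,r\ge1$.

A *gap* of a partially filled array is a maximal interval of empty cells. Its *guards* are the at most two elements next to it. Choose a smallest set of gaps such that the other gaps contain at most $s$ cells in total, and call its members the *main gaps*.

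▶ **Lemma 5.** *After any fixed prefix of $t\le n-2$ elements of $[0,1/2]$, the expected number of main gaps is at most $3r$.*

**Proof.** The case $t=0$ is trivial. Otherwise, complete the input with one 0 and $n-t-1$ copies of 1, using the remaining ranks arbitrarily. Then $c_{\rm opt}=1$. Each gap that receives a 1 has a guard of value at most $1/2$, and so contributes at least $1/2$ to the cost. Hence the expected number of gaps that receive an element is at most $2r+1$. These gaps contain at least $n-t$ of the $n+s-t$ empty cells. ◀

For $w>0$, let $c_w(A)$ be the cost of array $A$ in the metric $\min(|x-y|,w)$. It is at most the true cost, and it does not decrease when elements are inserted or $w$ is increased.

**The Input.** Let $s\le(1-\gamma)n$. Set $\delta=\gamma/4$, $B=\lceil 1+12/\gamma\rceil^2$ and $N=\lceil r\rceil$. Let $k$ be the largest integer with $kNB^k\le\gamma n/8$. We may assume that $n/r$ exceeds a large constant, so $k=\Theta(\log(n/r))$.

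For $i\in[k]$, *grid $i$* consists of the $N_i=NB^{k-i}$ multiples of $w_i=1/(2N_i)$ in $[0,1/2)$. Let $M$ be the largest multiple of $N_1$ with $kM\le n-3$. Then $kM\ge(1-\gamma/4)n$, and hence
$$s\le(1-3\gamma/4)\,kM. \tag{1}$$
*Batch $i$* consists of $M/N_i=2w_iM$ copies of each point of grid $i$.

The input starts with a 0. For $i=1,\dots,k$, we then present batch $i$ independently with probability $\delta$. Finally, we present the omitted batches and pad with copies of 1. The multiset is always the same, and each element has a fixed rank in its sorted order as its prediction. Thus the expected cost is at most $\alpha$.

Fix the random bits of the algorithm. Let $A_i$ be the array just before we decide on batch $i$, and let $A_{k+1}$ be the array after all $k$ decisions. Let $A_i^+$ be the array that *would* result from presenting batch $i$ to $A_i$. With $w_{k+1}=w_k$, define
$$\Psi_i=c_{w_i}(A_i),\qquad \Delta_i=c_{w_i}(A_i^+)-\Psi_i .$$
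The sequence $\Psi_i$ is non-decreasing, and it grows by at least $\Delta_i$ if batch $i$ is presented. That decision is independent of $\Delta_i$, so
$$\mathbb E[\Psi_{k+1}]\le\alpha,\qquad \sum_i\mathbb E[\Delta_i]\le\alpha/\delta. \tag{2}$$

**Reserved Cells.** A point $p$ of grid $i$ is *bad* if $A_i^+$ places one of its copies from batch $i$ in a gap of $A_i$ whose guards are all at distance at least $w_i$ from $p$. Let $C_i$ be the set of cells in which $A_i^+$ places the copies of the other points. Each guard is at distance less than $w_i$ from at most two grid points. Therefore,
$$\text{every gap of } A_i \text{ contains at most } 4M/N_i=8w_iM \text{ cells of } C_i. \tag{3}$$

▷ **Claim 6.** $|C_i|\ge(1-2\Delta_i)M$.

Proof. Insert into $A_i$ only one witnessing copy of each bad point. Every new pair of neighbors is at distance at least $w_i$, so a gap receiving $g$ copies adds at least $gw_i$ to $c_{w_i}$. Thus there are at most $\Delta_i/w_i$ bad points, each with $2w_iM$ copies. ◁

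▷ **Claim 7.** For $i<j$, we have $|C_i\cap C_j|\le MB^{-(j-i)/2}\big(3+16(\Delta_j+\Psi_j-\Psi_i)\big)$.

Proof. Let $\rho=\sqrt{w_iw_j}\ge4w_i$. A cell of $C_i\cap C_j$ holds a point $p$ of grid $i$ in $A_i^+$ and a point $p'$ of grid $j$ in $A_j^+$.

First suppose $|p-p'|\le\rho$. There are at most $3N_j\rho/w_i$ possible points $p$, and they account for at most $3MB^{-(j-i)/2}$ cells.

Now suppose $|p-p'|>\rho$. The gap of $A_i$ containing the cell has a guard within $w_i$ of $p$, hence at distance at least $\rho-w_i$ from $p'$. This gap, with its guards, contributes at least $\rho-w_i$ to $c_{w_j}(A_j^+)$ and at most $w_i$ to $\Psi_i$. The difference is at least $\rho/2$, and the contribution of every other part of the array does not decrease. So there are at most $2(\Delta_j+\Psi_j-\Psi_i)/\rho$ such gaps. Applying (3) completes the proof. ◁

We now count $C=\bigcup_iC_i$ in two ways. For each $\ell$, we have $\sum_i(\Psi_{i+\ell}-\Psi_i)\le\ell\,\Psi_{k+1}$. Also, $\sum_{\ell\ge1}B^{-\ell/2}\le\gamma/12$ and $\sum_{\ell\ge1}\ell B^{-\ell/2}\le1/2$. Thus the two claims and (2) give
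$$\mathbb E|C|\ \ge\ \sum_i\mathbb E|C_i|-\sum_{i<j}\mathbb E|C_i\cap C_j|\ \ge\ M\big((1-\gamma/4)k-15\alpha/\delta\big).$$

On the other hand, consider $A_{k+1}$. In expectation, at most $\delta kM$ cells of $C$ are occupied. At most $s$ are empty and outside the main gaps. Each main gap lies within a single gap of every $A_i$, so by (3) it contains at most $8M/N$ cells of $C$. By Lemma 5,
$$\mathbb E|C|\le\delta kM+s+24M.$$
Together with (1), these bounds give $60\alpha/\gamma\ge\gamma k/4-24$. This proves Theorem 1.

## 3 Lower Bound for Sublinear Extra Space

We first prove Theorem 3 when $s/r$ is bounded by a constant, using the repeated grids of [6].

▶ **Lemma 8.** $\alpha=\Omega(n/(s+r))$.

**Proof.** Let $q=\lceil2(s+6r)\rceil$ and $w=1/(2q)$. Present $\lfloor(n-2)/q\rfloor$ rounds of the values $0,w,\dots,(q-1)w$, followed by copies of 1, all with correct ranks. In each round, at least $q-s$ elements enter gaps that were main at its start. A gap receiving $j$ of them adds at least $(j-2)w$ to $c_w$. By Lemma 5, each round adds at least $(q-s-6r)w\ge1/4$ in expectation. Together with $\alpha\ge1$, this proves the lemma. ◀

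From now on, $s/r$ exceeds a large constant. Let $k$ be the largest even integer with $k^{12k+1}\le s/r$, so $k=\Theta(L/\log L)$. For a large constant $K$, set
$$B=k^{12},\quad D=k^4,\quad\theta=2^{-8},\quad N=\left\lceil\frac{Ks\log k}{kB^k}\right\rceil,\quad M=kNB^k,\quad R=\left\lfloor\frac{n-2}{M}\right\rfloor.$$
Then $Ks\log k\le M\le2Ks\log k$. If $c_0$ is small enough in terms of $K$, then $R\ge1$ and $n=O(RM)$.

**The Input.** Take $N$ complete $B$-ary trees of height $k$. A node of height $h$ receives an interval of length $\lambda_h=((1+1/k)B)^h$, so $B^h\le\lambda_h\le3B^h$. The roots receive consecutive intervals starting at 0. The children of a node receive consecutive intervals starting at its left end. The value of a leaf is the left end of its interval.

For $h\ge1$, the last $B\lambda_{h-1}/k$ of a node's interval is unused. Hence leaves below different nodes of height $h$ are at distance at least $B^h/k$. The actual input is scaled by $1/(6NB^k)$ to lie in $[0,1/2]$, but we compute in unscaled units.

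Above each root, attach a path of $k$ further nodes, ending in a *sink*. The input has $R$ *rounds*. In each round, we run a simple random walk on each tree in turn, from the root until it reaches the sink. Each visit to a leaf presents its value, unless that value has already been presented $k$ times in the round.

After the last round, we bring every leaf up to $kR$ copies and pad with copies of 1. The $j$-th copy of a value is predicted at its fixed rank in the sorted multiset. Thus the predictions are correct and reveal nothing about the future of the walk. If $c$ is the unscaled cost of the array after round $R$, then
$$\alpha\ge\mathbb E[c]/(6NB^k). \tag{4}$$

We use the gambler's ruin formula. Suppose a walk on a finite tree starts on the path from $v$ to $v'$, at distances $i$ and $j$ from them. Then it reaches $v'$ before $v$ with probability $i/(i+j)$.

In particular, a leaf is visited in a round with probability $1/2$, and each visit is its last with probability $1/(2k)$. It is therefore visited at least $k$ times with probability at least $1/4$. So the rounds present at least $RM/4$ elements in expectation.

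**Blocks.** For $h\in[k]$, partition the array into consecutive *$h$-blocks* of $b_h=B^h/D$ cells. We append fewer than $b_k$ permanently empty cells so that all blocks have full size.

An $h$-block is *opened* by its first element, and its *owner* is the ancestor of height $h$ of that element. The block is *pure* as long as all its elements lie below its owner. A cell is *spoiled* once any of the $k$ blocks containing it is impure.

Let $S$ be the number of spoiled cells after round $R$. An impure $h$-block has internal cost at least $B^h/k$, so
$$S\le\sum_{h=1}^k\frac{ck}{B^h}\,b_h=\frac{c}{k^2}. \tag{5}$$

Consider an empty, unspoiled cell that lies in some opened block. It is *committed* to the owner of the smallest opened block containing it. It *waits* each time the walk moves from that node to its parent. Let $W$ be the total number of waits of all cells.

▷ **Claim 9.** $\mathbb E[W]\le2k\,(2Rs+\mathbb E[S])$.

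Proof. Call a wait at node $v$ *final* if the walk does not return to $v$ in that round. Given the past, this has probability at least $1/(2k)$.

After a final wait, any element placed during the same round in the cell's smallest opened block spoils the cell. So the cell does not wait again in that round. It either becomes spoiled, which happens only once, or ends the round as an empty cell of an opened $k$-block.

A gap meets at most two opened $k$-blocks. By Lemma 5, the expected number of empty cells in opened $k$-blocks at the end of a round is at most $s+b_k+6rb_k\le2s$. Hence the expected number of final waits is at most $2Rs+\mathbb E[S]$. ◁

**Windows.** Let $X$ be an opened $h$-block with $h\ge2$ and owner $v$, and let $u=\theta B$. The *window* of $X$ starts with its opening. It ends at the $u$-th subsequent visit to $v$ or when the walk moves from $v$ to its parent, whichever comes first. A cell of $X$ is *late for $X$* if it is empty and unspoiled when the window ends. Let $Z$ be the number of pairs of a block and a cell that is late for it.

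▷ **Claim 10.** $\mathbb E[Z]=O(\log k)\cdot\mathbb E[W]$.

Proof. Let $V_X$ count the cells of $X$ that are empty and unspoiled when the walk first moves from $v$ to its parent after the opening. Set $V_X=0$ if $X$ is never opened.

If the window ends with this move, then $V_X$ is the number of late cells. Otherwise, every late cell was empty and unspoiled at each of $u$ visits to $v$. At each visit, the walk moves up with probability $1/(B+1)$. So the expected number of late cells of $X$ is at most $(1+(B+1)/u)\,\mathbb E[V_X]=O(\mathbb E[V_X])$.

A cell counted by $V_X$ is committed at that moment to a node $v'$ of height $h'\le h$, equal to or below $v$. Consider the latest move from $v'$ to its parent. No element below $v'$ has arrived since, and the cell is unspoiled, so its commitment has not changed. That move was therefore a wait of the cell. Afterwards, the walk reached the parent of $v$ without returning to $v'$.

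For a given wait at height $h'$ and a given $h\ge h'$, this event has conditional probability $1/(h-h'+1)$. Summing over $h$ gives $\sum_X\mathbb E[V_X]\le(1+\ln k)\,\mathbb E[W]$. ◁

The window of $X$ consists of at most $u$ excursions from $v$ into the subtrees of its children, the first of which is partial. Give each excursion a *weight* equal to $B^{h-1}$ plus its number of leaf visits. Divide the children of $v$ into $D$ *groups* of $B/D$ consecutive children. Call $X$ *typical* if each group receives total weight at most $4\theta b_h$.

▷ **Claim 11.** Conditioned on the history up to its opening, $X$ is typical with probability $1-O(k^{-4})$.

Proof. Let $Y_j$ be the number of leaf visits in a full excursion into a node of height $j$. Then $Y_0=1$, and $Y_j$ is a sum of $\nu$ independent copies of $Y_{j-1}$. Here $\nu$ is geometric, with $\mathbb E[\nu]=B$ and $\mathbb E[\nu(\nu-1)]=2B^2$. By induction, $\mathbb E[Y_j]=B^j$ and $\mathbb E[Y_j^2]\le3B^{2j}$.

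Measure weights in units of $B^{h-1}$, so that the threshold is $4u/D$. The full excursions in the window are an initial part of $u$ independent excursions into uniformly random children. The weight these give to a group has mean $2u/D$ and variance at most $6u/D$. By Chebyshev's inequality and a union bound, some group receives more than $3u/D$ with probability at most $6D^2/u$.

The partial excursion has $1+B+\dots+B^{h-1}$ leaf visits in expectation, so its expected weight is at most 3. Its weight exceeds $u/D$ with probability at most $3D/u$. ◁

Call a cell of $X$ *prompt* if it is filled during the window of $X$ and is unspoiled after round $R$. Call $X$ *good* if it is typical and has at least $(1-\theta)b_h$ prompt cells. The next lemma shows that good blocks are expensive, and that their costs add up even when they are nested.

▶ **Lemma 12.** *The cost $c$ is at least the sum of the sizes of all good blocks, over all heights.*

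**Proof.** Let $f(b,d)=2\sqrt{b(b+d)}-2b$. This function is nonnegative, concave and homogeneous of degree one, so it is superadditive and non-decreasing in both arguments. It is 1-Lipschitz in $d$, and
$$2\sqrt{bd}-2b\le f(b,d)\le\min\{d,\,2\sqrt{bd}\}.$$
For a block $X$ after round $R$, let $c(X)$ be its internal cost and $d(X)$ the diameter of its elements. Both are 0 if $X$ is empty. Define
$$\Phi(X)=c(X)-d(X)+f(|X|,d(X)),$$
so that $0\le\Phi(X)\le c(X)$.

Let $X$ be an $h$-block with $h\ge2$ and with $(h-1)$-blocks $X_1,\dots,X_B$. Its *gain* is $\Phi(X)-\sum_i\Phi(X_i)$. The gains of all blocks telescope to at most $c$. It suffices to show that every gain is nonnegative, and that a good block gains at least its size.

Write $b=|X|$, $d=d(X)$ and $d_i=d(X_i)$. Let $J$ be the total distance between consecutive elements of $X$ that lie in different sub-blocks, and put $z=J+\sum_id_i-d$. The range of $X$ is covered by the ranges of its sub-blocks and the intervals counted in $J$, so $z\ge0$. The gain is
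$$z+f(b,d)-\sum_if(b/B,d_i).$$
This is nonnegative, because the last sum is at most $f(b,d+z)\le f(b,d)+z$.

Now let $X$ be good. It contains an unspoiled cell, so it is pure. Suppose its elements span $g$ consecutive groups. Each group supplies at most $4\theta b$ elements during the window, so $g\ge(1-\theta)/(4\theta)>63$. Each group occupies an interval of length at least $b$. Hence
$$d\ge(g-2)b\ge gb/2\ge32b.$$

Call a sub-block *prompt* if it contains a prompt cell of $X$. Such a sub-block is pure, so its elements lie below a single child visited in the window. The $g$ groups contain at most $4\theta gb/B^{h-1}$ visited children. The ranges of the prompt sub-blocks therefore lie in a set of measure at most $12\theta gb\le24\theta d$. The other sub-blocks have at most $\theta b$ cells in total.

Let $P$ and $Q$ be the sums of $d_i$ over the prompt sub-blocks and the other sub-blocks, respectively. By the covering above, $J+Q\ge(1-24\theta)d$, so $P\le24\theta d+z$. Also $P+Q\le d+z$. These two inequalities imply
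$$\max\{P-24\theta d,0\}+\max\{Q-d,0\}\le z.$$
Thus $\sum_if(b/B,d_i)\le f(b,24\theta d)+f(\theta b,d)+z$, and the gain is at least
$$2\sqrt{bd}\,\big(1-\sqrt{24\theta}-\sqrt\theta\big)-2b\ \ge\ \tfrac54\sqrt{bd}-2b\ \ge\ b.\qquad◀$$

To complete the proof of Theorem 3, we count good blocks. At each height $h\ge2$, the opened blocks have expected total size at least $RM/4$. By Claim 11, the atypical ones have expected total size $O(n/k^4)$. In a typical block that is not good, more than a $\theta$ fraction of the cells are late or end up spoiled. Lemma 12, Claims 9 and 10, and (5) now give
$$\begin{aligned}
\mathbb E[c]&\ge\frac{(k-1)RM}{4}-O\!\left(\frac n{k^3}\right)-\frac{\mathbb E[Z]+k\,\mathbb E[S]}{\theta}\\
&\ge\frac{(k-1)RM}{4}-O\!\left(\frac{RM}{k^3}\right)-O(Rsk\log k)-O\!\left(\frac{\log k}{k}\right)\mathbb E[c].
\end{aligned}$$
The hidden constants do not depend on $K$, and $s\log k\le M/K$. For large $K$ and $k$, it follows that $\mathbb E[c]\ge kRM/10$. By (4),
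$$\alpha\ge\frac{k^2R}{60}=\Omega\!\left(\frac{n k^2}{s\log k}\right)=\Omega\!\left(\frac ns\cdot\frac{L^2}{\log^3L}\right).$$
This proves Theorem 3.

## 4 Online TSP with Predictions and Extra Space

Both algorithms have two phases, the second of which ignores the predictions. For it we use the following result of Azar, Panigrahi and Vardi [5, Theorem 1.1]. For $\Omega(\log n/n)\le\varepsilon\le1$, online TSP with $(1+\varepsilon)n$ cells has a deterministic $O(\log^3 n/\varepsilon)$-competitive algorithm. In particular, if $\log^2 n\le s'\le n$, then any suffix of our input can be placed with $s'$ extra cells at cost
$$O\big((n/s')\log^3 n\big)\cdot c_{\rm opt}. \tag{6}$$

Let $\hat c(t)$ be the cost of $x_1,\dots,x_t$ in their predicted order. It is non-decreasing, and $\hat c(n)=\hat c$. For disjoint intervals of ranks, the predicted costs within the intervals sum to at most $\hat c(t)$, and hence so do their diameters.

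The first phase is built from the following procedure.

▶ **Lemma 13** (Compact Placement). *Let $0\le\ell\le H$ be integers. Elements with distinct predicted ranks in $[2^H]$ can be placed online and deterministically so that, after any number $t$ of elements:*

1. *all of them lie in the first $t+\ell2^\ell$ cells, and*
2. *their cost is at most $2(\ell+1)(2^{H-\ell}+\ell)\,\hat c(t)$.*

**Proof.** For $0\le i\le\ell$, divide the ranks into *$i$-intervals* of length $2^{H-\ell+i}$. An *$i$-segment* is a run of $2^i$ empty cells. For $i<\ell$, each $i$-interval stores at most one $i$-segment, and initially none.

When $x$ arrives, find the least $i$ such that its $i$-interval stores a segment, and take that segment. If there is none, set $i=\ell$ and cut a fresh $\ell$-segment from the front of the unallocated cells. Put $x$ in the first cell of the segment. Split the remainder into one $j$-segment for each $j<i$, and store it in the $j$-interval of $x$. That interval is vacant by the choice of $i$. We call $x$ the *creator* of these segments.

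At each level, the stored segments contain at most $2^\ell$ cells. Every allocated cell is occupied or stored, so at most $t+\ell2^\ell$ cells are allocated. This proves the first property.

For the second, define a tree rooted at the first element. The parent of any other element is the creator of the segment it took, or the root if the segment was fresh. The array lists this tree in preorder, so its cost is at most twice the length of the tree.

Consider the $i$-segments taken by elements of an $i$-interval $I$. They are disjoint. Each of their cells either holds an element of $I$ or is stored at a lower level within $I$. At most $2^{H-\ell+i}$ cells are of the first kind and at most $i2^i$ of the second. So there are at most $2^{H-\ell}+\ell$ such segments. Each gives a tree edge of length at most the diameter of the elements of $I$. Summing over $I$ and the $\ell+1$ levels proves the lemma. ◀

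**Proof of Theorem 4.** Let $2^H$ be the least power of two that is at least $n/r$. Divide the ranks into $q=\lceil n/2^H\rceil=\Theta(r)$ groups of $2^H$ consecutive ranks, the last possibly smaller. Let $\ell\ge0$ be the largest integer with $q\ell2^\ell\le s/2$. Then $\ell\le H$ and $\ell=O(L)$, and maximality gives $2^{H-\ell}=O((\ell+1)n/s)$.

Assign consecutive regions of the array to the groups in order. Each region has $\ell2^\ell$ more cells than its group has ranks. Put $a=(n/s)L^2$. The first phase applies Lemma 13 within each region, for as long as the arriving element $x_t$ satisfies $a\,\hat c(t)\le r\,c_{\rm opt}$.

Suppose this phase places $t$ elements. Their cost within the regions is $O(a)\,\hat c(t)$. The distance between consecutive nonempty regions is at most the diameter of their union, and these distances sum to at most $2\hat c(t)$, as in [6, Claim 17]. So the first phase costs $O(\min\{a\hat c,\ r\,c_{\rm opt}\})$.

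If $t<n$, then $a\hat c>r\,c_{\rm opt}$. At most $t+s/2$ cells have been allocated, so at least $n-t+s/2$ remain. They form at most $q+1$ intervals. The second phase concatenates these into a virtual array and uses (6), at cost $O(r\,c_{\rm opt})$. The boundaries between the two phases add $O(q\,c_{\rm opt})$. In all cases, the total cost is $O(\min\{a\hat c,\ r\,c_{\rm opt}\})$. ◀

Near $2n$ cells, it is enough to compact a small random part of the prediction.

**Proof of Theorem 2.** Choose $H$ with $n/\log^2 n\le2^H<2n/\log^2 n$, and use $2n-2^{H-2}$ cells. Divide the ranks into groups of $2^H$ as above, and choose one of the $\Theta(\log^2 n)$ full groups uniformly at random. Let $\ell$ be the largest integer with $\ell2^\ell\le2^{H-1}$, so that $2^{H-\ell}=O(\log n)$.

The first phase lasts as long as $\hat c(t)\le c_{\rm opt}\log^5 n$. The first $n-2^H$ cells correspond, in order, to the ranks outside the chosen group, and elements with these ranks go to their corresponding cells. Elements of the chosen group are placed by Lemma 13 in the remaining $n+3\cdot2^{H-2}$ cells.

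The number $t$ of elements in this phase does not depend on the random choice. The first part of the array costs at most $\hat c(t)$. The second costs $O(\log^2 n)$ times the predicted cost within the chosen group, which is $O(\hat c(t))$ in expectation. The boundary between them costs at most $\hat c(t)$.

If $t<n$, then $\hat c>c_{\rm opt}\log^5 n$. At most $t+2^{H-1}$ cells of the second part have been allocated, which leaves a suffix of at least $n-t+2^{H-2}$ cells. By (6), the second phase places the remaining elements there at cost $O(c_{\rm opt}\log^5 n)$, including one more boundary. The expected total cost is therefore $O(\min\{\hat c,\ c_{\rm opt}\log^5 n\})$. ◀

## 5 Closing Remarks

Extra space and predictions each overcome the $\sqrt n$ barrier for online sorting, but their benefits do not simply add up. Constant consistency with sublinear robustness requires $(2-o(1))n$ cells. With $o(n/\log\log n)$ extra cells, robustness can take away almost all of the value of perfect predictions.

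The main remaining question concerns $(1+\varepsilon)n$ cells for constant $\varepsilon\in(0,1)$ and polylogarithmic robustness. Is the best consistency closer to $\log n$ or to $\log^2 n$, and does the answer depend on $\varepsilon$? The restriction on $s$ in Theorem 3 comes from the harmonic sum in Claim 10. We also do not know whether Theorem 2 can be made deterministic, or whether Theorems 2 and 4 hold without knowledge of $c_{\rm opt}$.
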